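# The Size of Near-Optimal Permutation-Equivariant Auction Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation-equivariant neural networks are a standard tool for designing auctions with high revenue and low ex-post regret. They are justified by orbit averaging, which makes any mechanism equivariant at no loss but uses $n!\,m!$ copies of it for $n$ bidders and $m$ items. We study how large an equivariant network really has to be. For additive bidders with i.i.d. values in $[0,1]$, we prove that every mechanism is matched, up to $\varepsilon$ per item in both revenue and expected ex-post regret, by an equivariant ReLU network whose number of weights depends on $\varepsilon$ alone. The bound does not depend on $n$, $m$, the value distribution or the mechanism. The proof also gives a polynomial-time approximation scheme for the revenue–regret trade-off when $n$ and $m$ both grow. Symmetry without independence is not enough. For some symmetric correlated priors, every low-regret equivariant architecture of subexponential size loses almost all of the revenue of a truthful polynomial-time auction.

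## 1 Introduction

Optimal auction design asks how to allocate and price items when the bidders' values are private. The auctioneer wants high revenue. She also wants truthful bidding to be optimal for each bidder whatever the others do, which is the *dominant strategy incentive compatible* (DSIC) condition. Myerson [1] solved the problem for one item. With several items, optimal auctions are known only in special cases.

Neural networks offer a numerical approach [2]. One maximizes revenue while controlling the expected *ex-post regret*, the gain a bidder could obtain by misreporting after seeing the other bids. When the prior is invariant under relabeling bidders and items, it is common to build this symmetry into every layer [3, 4, 5].

Qin et al. [6] proved that averaging a mechanism over all relabelings preserves its revenue and does not increase its regret. Equivariant *functions* therefore lose nothing. This does not show that equivariant *networks* of manageable size lose nothing, because the average has $n!\,m!$ terms. Indeed, their orbit-averaged network earned more in experiments than the weight-sharing network of [3], and they suggested that performance must be traded against computation.

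We determine how severe this trade-off is for additive bidders. **(1)** With i.i.d. values, a weight-sharing network of constant size matches every mechanism up to $\varepsilon m$ in revenue and regret. It is feasible and individually rational at every bid profile. **(2)** For any regret budget, such a network with near-optimal revenue can be found in time polynomial in $n$ and $m$. **(3)** With symmetric but correlated values, equivariant architectures can need $2^{\Omega(n)}$ gates, so the exponential cost of orbit averaging is unavoidable in general.

We also explain why small networks suffice. The hard case is a large market in which $m$ and $n$ are comparable. There we replace orbit averaging by *local averaging*: each bidder's outcome is averaged over everything outside a bounded neighborhood of her in the graph of high bids. At a suitable radius, this nearly preserves revenue, feasibility and incentives together.

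The results have limits. Our size bound is of tower type in $1/\varepsilon$. Results (1) and (2) control expected regret, as in [2, 3, 6], and do not give exact DSIC. We make no claim about gradient training.

**Related works.** Daskalakis and Weinberg [7] proved that symmetric priors admit symmetric optimal mechanisms. They obtained approximation schemes, with worst-case incentive guarantees, when either $n$ or $m$ is fixed. Yao [8] gave a constant-factor DSIC approximation for independent values. For i.i.d. values and arbitrary $n,m$, Liu, Liu and Wang [9] found the optimal DSIC auction for two-point distributions and showed that exact optimization is #P-hard for general ones. Yin [10] solved the Bayesian problem for uniform values. We know of no earlier size bound, or approximation scheme under ex-post regret, that covers all i.i.d. priors while $n$ and $m$ both grow.

Several ingredients have precedents. Entry fees that exploit concentration go back to [8, 11], and separate sales to many bidders are studied in [12]. Local algorithms for packing and flow problems appear in [13, 14]. Those problems live on one fixed graph, whereas a bidder changes the graph by misreporting. We choose the radius by an energy increment, as in Szemerédi's regularity lemma, and our use of bids as identifiers resembles random node features [15]. Result (3) adapts the construction of Cai, Fürer and Immerman [16] and the support method for symmetric circuits [17, 18]. See [19] for recent work on the cost of symmetry in invariant networks. Our contribution in (3) is the revenue separation.

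## 2 Notations and Preliminaries

**Auction.** There are $n$ additive bidders and $m$ items, with values $v\in[0,1]^{n\times m}$ and bids $b\in[0,1]^{n\times m}$. A *mechanism* $M=(g,p)$ consists of bounded Borel functions $g_{ij}(b)\ge0$ and $p_{ij}(b)$. Bidder $i$ pays $p_i=\sum_jp_{ij}$. At every $b$ we require feasibility and individual rationality (IR):
$$\sum_i g_{ij}(b)\le1,\qquad p_i(b)\le\langle g_i(b),b_i\rangle .$$
As in [6, Section 2] and [9, 10], payments are real numbers, so rebates are allowed.

**Revenue and regret.** The truthful utility and the best attainable utility of bidder $i$ are
$$u_i(v)=\langle g_i(v),v_i\rangle-p_i(v),\qquad U_i(v)=\sup_{b_i}\big[\langle g_i(b_i,v_{-i}),v_i\rangle-p_i(b_i,v_{-i})\big].$$
We write
$$\mathrm{Rev}(M)=\mathbb E\sum_ip_i(v),\qquad \mathrm{Reg}(M)=\mathbb E\sum_i\big(U_i(v)-u_i(v)\big).$$
The mechanism is DSIC if $U_i=u_i$ everywhere.

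**Orbit averaging.** The group $S_n\times S_m$ permutes rows and columns. A prior is *symmetric* if it is invariant under this action. A mechanism is *equivariant* if it commutes with it. Under a symmetric prior, the average of $\sigma^{-1}\circ M\circ\sigma$ over the group is an equivariant mechanism with the same revenue and no larger regret [6, Theorem 3.4].

**Exchangeable networks.** An *exchangeable layer* [20] maps a list of $n\times m$ matrices $H^1,\dots,H^k$ to a list of matrices of the form
$$H'_{ij}=\omega_0+\sum_{l=1}^k\Big(\omega_{l1}H^l_{ij}+\omega_{l2}\sum_{j'}H^l_{ij'}+\omega_{l3}\sum_{i'}H^l_{i'j}+\omega_{l4}\sum_{i',j'}H^l_{i'j'}\Big).$$
These are the layers of EquivariantNet [3]. An *exchangeable network* composes such layers with entrywise ReLU between them. Its input is $b$, and its last layer outputs $(g_{ij})$ and $(p_{ij})$. Its *size* is its number of weights.

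**Equivariant circuits.** The lower bound uses a broader model. A *circuit* is a directed acyclic graph with labeled wires and input gates $b_{ij}$. Every other gate applies an arbitrary real function to the multiset of pairs (wire label, incoming value). The circuit is *equivariant* if $S_n\times S_m$ acts on it by automorphisms that preserve labels and gate functions and permute the inputs and outputs in the natural way. This covers exchangeable layers, attention, higher-order tensor layers and orbit averaging.

## 3 Theoretical Results

Section 3.1 states the size bound, Section 3.2 its algorithmic consequence, and Section 3.3 the lower bound. All proofs are in Appendix A.

### 3.1 Benefits for Network Size

#### 3.1.1 Constant Size in the I.I.D. Condition

**Theorem 3.1 (Constant-size networks match every mechanism).** *For every $\varepsilon>0$ there is $C(\varepsilon)$ with the following property. Let $n,m\ge1$, let the $v_{ij}$ be i.i.d. from an atomless distribution $F$ on $[0,1]$, and let $M$ be any mechanism. Then some exchangeable network of size at most $C(\varepsilon)$ computes a mechanism $\mathcal N$ with*
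$$\mathrm{Rev}(\mathcal N)\ge \mathrm{Rev}(M)-\varepsilon m,\qquad \mathrm{Reg}(\mathcal N)\le \mathrm{Reg}(M)+\varepsilon m .$$

The values of the weights depend on the instance, but the bound on their number does not. In particular, constant size suffices to come within $\varepsilon m$ of the optimal DSIC revenue with regret at most $\varepsilon m$. Moreover, for $\lambda\ge0$, no mechanism of any size improves the training objective $\mathrm{Rev}-\lambda\,\mathrm{Reg}$ by more than $(1+\lambda)\varepsilon m$ over these networks.

**Corollary 3.2 (Distributions with atoms).** *Theorem 3.1 holds for every $F$ on $[0,1]$ if the auctioneer may perturb the bids by small independent noise before running the network. The regret bound holds even if the bidders observe the noise.*

#### 3.1.2 Insights on Local Averaging

Consider $m=n$, with each value uniform on $[0,1]$ with probability $3/n$ and zero otherwise. The optimal revenue is $\Theta(m)$, so our error is a small fraction of it. Each bidder wants a few items and each item attracts a few bidders. Thus surplus does not concentrate, and competition does not drive prices up to values.

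Join a bidder to an item when her bid on it is high. Give her the conditional expectation of her outcome under $M$, given her radius-$r$ neighborhood in this graph. Three difficulties arise.

- **Items may be oversold**, because rivals condition on different information. A martingale argument finds a radius at which the disagreement is small.
- **A bidder may create a short cycle** and alter the messages that return to her. Finely quantized bids act as identifiers and expose such cycles.
- **A bidder may bid on extra items for their neighborhoods.** We show that she could have imitated this in $M$, using items whose values lie just below the graph's threshold.

### 3.2 Benefits for Computation

**Theorem 3.3 (Approximation scheme for the revenue–regret trade-off).** *Fix $\varepsilon>0$. There is a randomized polynomial-time algorithm that takes $n,m$ in unary, a finitely supported rational distribution $F$ on $[0,1]$, and a budget $\rho\ge0$. With probability at least $2/3$, it returns a constant-size network $\mathcal N$, run as in Corollary 3.2, with*
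$$\mathrm{Rev}(\mathcal N)\ge\sup\{\mathrm{Rev}(M):\mathrm{Reg}(M)\le\rho\}-\varepsilon m,\qquad \mathrm{Reg}(\mathcal N)\le\rho+\varepsilon m .$$

This is the input model in which exact DSIC optimization is #P-hard [9].

### 3.3 Limits under Correlated Valuations

**Theorem 3.4 (Exponential size in the general symmetric condition).** *There is an absolute constant $c>0$ such that, for every integer $s\ge1$ and infinitely many $n$, there are $m\le n$ and a symmetric prior on $[0,1]^{n\times m}$ with the following properties. Put $Q=2^s$ and $R=Qm/(2^Q-1)$.*

1. *A DSIC mechanism computable in polynomial time has revenue $R$.*
2. *Every mechanism $M$ computed by an equivariant circuit with at most $2^{cn/s}$ gates satisfies $\mathrm{Rev}(M)\le 3R/Q+2\,\mathrm{Reg}(M)$.*

For $s=2$ the gap is already $\Omega(m)$, so Theorem 3.1 fails for general symmetric priors. For large $s$, almost all revenue is lost. Orbit averaging uses $2^{O(n\log n)}$ copies here, so its cost is optimal up to a logarithmic factor in the exponent.

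## 4 Conclusion and Future Works

For i.i.d. values, equivariant networks approach the whole revenue–regret frontier at a size that does not grow with the market. For general symmetric priors they can need exponential size. Independence therefore plays a role that orbit averaging alone does not reveal.

The true growth of $C(\varepsilon)$ remains open. We also do not know whether constant size is compatible with exact DSIC, or whether Theorem 3.1 extends to contextual priors.

## A Proofs

### A.1 Proofs about Table Mechanisms

A *table rule of complexity $s$* keeps one of at most $s$ states at each position $(i,j)$. The initial state is the cell of $b_{ij}$ in a partition of $[0,1]$ into at most $s$ intervals. At most $s$ rounds follow. In each round, the new state at $(i,j)$ is a fixed function of:

- the old state;
- the counts of each state in row $i$, in column $j$ and in the whole matrix, each capped at $s$;
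- one bit, which tells whether a fixed affine function of the uncapped counts in row $i$ is nonnegative.

The outputs $g_{ij},p_{ij}$ are fixed real functions of the final state. A *table mechanism* is a table rule that is feasible and IR.

**Lemma A.1.** *Let $F$ be atomless. A table mechanism of complexity $s$ can be replaced by a mechanism computed by an exchangeable network of size bounded in terms of $s$, with arbitrarily small loss of revenue and increase of regret.*

*Proof.* Fix a small $\zeta>0$. ReLU ramps compute the indicator vector of the cell of $b_{ij}$ whenever $b_{ij}$ is at distance at least $\zeta$ from all cell endpoints. For integers $k,a$,
$$\mathbf 1[k\ge a]=\mathrm{ReLU}(k-a+1)-\mathrm{ReLU}(k-a),$$
and a conjunction of bits takes one ReLU. The affine function takes finitely many values, so a steep ramp tests it exactly. A bounded network therefore computes a vector $z_{ij}$, clipped to $[0,1]$, that equals the indicator vector $z^*_{ij}$ of the final state whenever all bids are $\zeta$-far from the endpoints.

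Let $\psi\ge0$ be a sum of triangular bumps that is at least $1$ within $\zeta$ of an endpoint and vanishes beyond $2\zeta$. Put $\lambda(b)=\mathrm{ReLU}(1-\sum_{ij}\psi(b_{ij}))$. Then $\mathrm{ReLU}(z_{ij}+\lambda-1)=\lambda z^*_{ij}$ for every $b$. A linear layer outputs $\lambda(b)\,(g,p)(b)$.

This output is feasible and IR. It does not increase $U_i$, because $U_i\ge0$. Finally, $\mathbb P(\lambda(v)=1)\to1$ as $\zeta\to0$, so expected payments and truthful utilities converge. ∎

### A.2 Proof of Theorem 3.1

Fix $\eta$ such that $1/\eta\ge2$ is an integer. A *constant* is a quantity bounded in terms of $\eta$ alone. The notation $O(\cdot)$ hides absolute factors, and $O_D(\cdot)$ hides factors depending on $\eta$ and $D$. By Lemma A.1, it suffices to match $M$ up to $O(\eta m)$ by a table mechanism of constant complexity. Put
$$\alpha=m/n,\qquad d_*=\eta^{-2/\eta},\qquad \alpha_0=\eta^2/d_*^2,\qquad \alpha_1=\eta^{-4}.$$
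Step 2 treats $\alpha\ge\alpha_1$, Step 3 treats $\alpha\le\alpha_0$, and Steps 4–8 treat the remaining range.

#### Step 1: Normalization, ranks and unsold items

Separate first-price auctions earn the optimal welfare, which bounds the revenue of any mechanism, and their regret is at most $m$. Selling nothing has zero revenue and regret. We may therefore assume $\mathrm{Reg}(M)\le m$ and $\mathrm{Rev}(M)\ge0$. It follows that
$$\sum_i\mathbb E\,U_i\le2m. \tag{1}$$
By orbit averaging, we may also assume that $M$ is equivariant.

Let $t(q)=\inf\{z\in[0,1]:F(z)\ge1-q/n\}$. This function decreases strictly on $[0,n]$ and vanishes for $q\ge n$. Write $v_{ij}=t(q_{ij})$, where the *ranks* $q_{ij}$ are independent and uniform on $(0,n]$. A bid has rank at most $a$ if it is at least $t(a)$.

For integers $D\le n$ and $L$, the *$(D,L)$-grid* divides the ranks $(0,D]$ into cells of length $1/L$. The cell $(a,a']$ contains the bids in $[t(a'),t(a))$, and the first cell is extended up to $1$. For a bid $b$ in this cell, write $\underline b=t(a')$. Bids below $t(D)$ form one further class. The cell is *$\delta$-narrow* if $t(a)-t(a')\le\delta$. At most $1/\delta$ cells are not $\delta$-narrow.

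By pigeonhole, some $d\in\{\eta^{-2},\eta^{-4},\dots,d_*\}$ satisfies
$$t(\eta d)-t(d/\eta)\le\eta. \tag{2}$$
Put $\tau=t(d)$, and call a bid *top* if it is at least $\tau$. The *profit* of a mechanism credits each unsold item at price $\tau$:
$$\Pi(M)=m\tau+\sum_i\mathbb E\big[\langle g_i,v_i-\tau\rangle-u_i\big]\ \ge\ \mathrm{Rev}(M). \tag{3}$$

**Lemma A.2.** *Let $n\ge d$. A table mechanism $M'$ of constant complexity yields another one with revenue at least $\Pi(M')-4\eta m$ and regret at most $\mathrm{Reg}(M')+4\eta m$.*

*Proof.* If item $j$ has between $d/2$ and $2d$ top bids, split its unsold fraction equally among those bidders at unit price $\tau$. This is feasible and IR, and it takes one more round. By Chebyshev's inequality, the count falls outside this range with probability at most $4/d\le4\eta$.

Truthful utilities do not fall. Under any report, bidder $i$ gains at most $\frac2d\sum_j(v_{ij}-\tau)_+$ from the extra sale. By (2), the expected total is
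$$\frac{2m}{d}\int_0^d(t(q)-\tau)\,dq\le4\eta m.\qquad∎$$

When $n\ge d$, it thus suffices to match $\mathrm{Rev}(M)$ in profit.

#### Step 2: Many items, $\alpha\ge\alpha_1$

Cut $[0,1]$ at the multiples of $\eta$ and at $t(k\eta)$ for $1\le k\le\eta^{-2}$. In this step, $\underline b$ denotes rounding down to a cut point. Let $\pi_{ij}$ be the least cut point strictly above all other bids on $j$, or $\infty$ if there is none. Bidder $i$ *wins* $j$ if $b_{ij}\ge\pi_{ij}$. Each item has at most one winner. Define
$$s_i(b)=\sum_{j\text{ won}}(\underline b_{ij}-\pi_{ij}),\qquad \phi=(\mathbb E\,s_i(v)-\eta\alpha)_+ .$$
If $s_i(b)\ge\phi$, bidder $i$ receives the items she wins and pays $\phi+\sum_{j\text{ won}}\pi_{ij}$. Otherwise she receives and pays nothing. This is a table mechanism.

Her best utility is at most $\big(\sum_j(v_{ij}-\pi_{ij})_+-\phi\big)_+$. Truthful bidding attains this if $s_i(v)\ge\phi$. Otherwise the bound is at most $\eta$ times the number of items she wins. The total regret is therefore at most $\eta m$.

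The number of items she wins is binomial with mean at most $\alpha$, and $\mathrm{Var}(s_i)\le\alpha$. Hence $\mathbb P(s_i<\phi)\le1/(\eta^2\alpha)\le\eta^2$. By Cauchy–Schwarz, this event costs $O(\eta\alpha)$ of her expected payment. So the revenue is at least $\mathbb E\sum_i\sum_{j\text{ won}}v_{ij}-O(\eta m)$.

The highest bidder on an item wins it unless her rank exceeds $1/\eta$ or the next rank is within $\eta$ of hers. Each event has probability at most $\eta$. The revenue is thus within $O(\eta m)$ of the optimal welfare.

#### Step 3: Many bidders, $\alpha\le\alpha_0$

Put $D=d/\eta\le n$. Fix an item $j$, and let $c$ be its column of values. Let $I_{ij}$ indicate that bidder $i$ has no value of rank at most $D$ outside column $j$. It is independent of $c$, and $\mathbb P(I_{ij}=0)\le\alpha D$.

Define $x_i(c),w_i(c),V_i(c)$ by integrating $I_{ij}g_{ij}$, $I_{ij}u_i$, $I_{ij}U_i$ over the other columns. These functions do not depend on $j$. Considering misreports on item $j$ alone gives
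$$w_i(b_i,c_{-i})+x_i(b_i,c_{-i})(c_i-b_i)\le V_i(c). \tag{4}$$
For each $i$, at most one $j$ has both $I_{ij}=1$ and $q_{ij}\le D$. Summing over $j$ and using (1), (3) and $d\alpha D\le\eta$, we obtain
$$\mathbb E\sum_{i:\,q_{ij}\le D}V_i\le2,\qquad \mathbb E\sum_{i\text{ top}}(V_i-w_i)\le\frac{\mathrm{Reg}(M)}m, \tag{5}$$
$$\tau+\mathbb E\sum_{i\text{ top}}\big[x_i\cdot(c_i-\tau)-w_i\big]\ge\frac{\mathrm{Rev}(M)}m-\eta. \tag{6}$$

Use the $(d,L)$-grid with $\delta=\eta/d$ and $L=d/\eta^2$. Accept a top bidder if her cell is $\delta$-narrow and the column has at most $2d$ top bids. Let $X_i,W_i$ be the conditional expectations of $x_i,w_i$ given the cells of the column, and put
$$W_i'=\min\{W_i,\ X_i(\underline b_i-\tau)\}.$$
An accepted bidder receives $X_i$ and pays $X_i\underline b_i-W'_i$. The others receive and pay nothing. This is a single-item table mechanism.

The expected number of values in cells that are not narrow is at most $\eta$. There are more than $2d$ top values with probability at most $4\eta$. By (6), the profit is at least $\mathrm{Rev}(M)/m-O(\eta)$.

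We now bound the regret. Every accepted report pays at least $\tau X_i$. Hence bidders who are not top have no regret, and no utility exceeds $1$. A top bidder in a column with more than $2d$ top values has no accepted report. For an accepted bidder, averaging (4) shows that no report yields more than $\mathbb E[V_i\mid\text{cells}]+2\delta$, while truthful bidding yields at least $W'_i$.

It remains to bound $W_i-W_i'$. Let $h_i$ be the expectation of $V_i$ given the other bidders' cells and given $q_{ij}\in(d,D]$. A value of such rank is at least $\tau-\eta$ by (2). Thus (4) gives, for an accepted bidder,
$$W_i-W'_i\le h_i+(\eta+\delta)X_i .$$
By (5), $(D-d)\,\mathbb Eh_i\le2$. Since $h_i$ depends only on the other bidders, $\mathbb E\sum_{i\text{ top}}h_i=d\,\mathbb Eh_i\le4\eta$. Also $\sum_iX_i\le1$.

By (5), the regret is at most $\mathrm{Reg}(M)/m+O(\eta)$. Run this mechanism on each column, so that profits and regrets add, and apply Lemma A.2.

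#### Step 4: Truncation

From now on $\alpha_0\le\alpha\le\alpha_1$. Put $\gamma=\eta\alpha_0$, so that $\gamma n\le\eta m$. The next lemma does not use (2).

**Lemma A.3.** *Let $d\le D\le n$ and $\tau=t(d)$. There is $K\ge1$, depending only on $\eta$ and an upper bound for $d$, and there are nonnegative equivariant functions $y_{ij},w_i,V_i$ with the following properties. The function $y_{ij}$ vanishes unless entry $ij$ has rank at most $D$. Moreover $\sum_iy_{ij}\le1$, $\ w_i+\sum_jy_{ij}\le K$, $\ V_i\le K$, and*
$$m\tau+\sum_i\mathbb E\big[\langle y_i,v_i-\tau\rangle-w_i\big]\ge \mathrm{Rev}(M)-\gamma n, \tag{7}$$
$$\sum_i\mathbb E[V_i-w_i]\le \mathrm{Reg}(M)+\gamma n. \tag{8}$$
*Finally, if $b=(b_i,v_{-i})$ and $b_{ij}\le v_{ij}$ whenever $b_{ij}<t(D)$, then*
$$w_i(b)+\langle y_i(b),v_i-b_i\rangle\le V_i(v). \tag{9}$$

*Proof.* Let $H_i=U_i+\sum_jg_{ij}$. By (1) and symmetry, $\int_0^\infty\mathbb P(H_i>k)\,dk\le3\alpha_1$. Put $k_0=(\alpha_1d+1)^2/\gamma$ and take any $K\ge k_0e^{3\alpha_1/\gamma}$. Then some $k\in[k_0,K]$ satisfies $k\,\mathbb P(H_i>k)\le\gamma$. With $\chi_i=\mathbf 1[H_i\le k]$, set
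$$y_{ij}=\chi_i\,g_{ij}\,\mathbf 1[v_{ij}\ge t(D)],\qquad w_i=\chi_iu_i,\qquad V_i=\min\{U_i,k\}.$$

In (3), removing entries below $t(D)\le\tau$ loses nothing. Removing bidder $i$ loses at most her number of top values. By Cauchy–Schwarz, the expected loss is at most $(\alpha_1d+1)\sqrt{\gamma/k_0}=\gamma$ per bidder. This proves (7).

Inequality (8) follows from $V_i-w_i\le U_i-u_i+k(1-\chi_i)$.

The left side of (9) is at most $k$, and it is zero if $\chi_i(b)=0$. Otherwise the hypothesis bounds it by $u_i(b)+\langle g_i(b),v_i-b_i\rangle\le U_i(v)$. ∎

#### Step 5: Bounded markets

Suppose $n\le n_0$, where $n_0$ is the constant defined in Step 6. Apply Lemma A.3 with $d=D=n$, so that $\tau=0$, and put $\delta=\gamma/K$. Choose a constant $L$ such that, with probability at least $1-\delta$, all $nm$ values lie in distinct $\delta$-narrow cells of the $(n,L)$-grid.

If the bids have this property, let $Y_i,W_i$ be the conditional expectations of $y_i,w_i$ given all cells. Bidder $i$ receives $Y_i$ and pays $\langle Y_i,\underline b_i\rangle-W_i$. Otherwise nothing is sold or paid.

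This is a table mechanism. One round tells each position which cells occur in its row and column. The global counts then determine the matrix of distinct cells up to relabeling, which suffices by equivariance.

When the true values have the property, truthful bidding yields at least $W_i$, and averaging (9) bounds every report's utility by $\mathbb E[V_i\mid\text{cells}]+2\delta K$. Otherwise every utility is at most $K$. By (7) and (8), the mechanism matches $M$ up to $O(\gamma n)$.

#### Step 6: Local averaging in large markets

Return to the $d$ of Step 1. Take $K$ from Lemma A.3 for the bound $d\le d_*$, and put $\delta=\gamma/K$. It is essential that $K$ does not depend on $D$.

For an integer $D\ge d_*$, we will choose integers $T,\Lambda,L$ and $D'=\Psi(D)>D$, in this order and depending only on $\eta$ and $D$. Our estimates will hold whenever
$$n\ge D'\qquad\text{and}\qquad t(D)-t(D')\le\delta. \tag{10}$$
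Set $D_0=d_*$, $D_{k+1}=\Psi(D_k)$ and $n_0=D_{\lceil1/\delta\rceil}$. If $n\ge n_0$, then some $D=D_k$ satisfies (10), by pigeonhole. Fix this $D$ and the functions $y,w,V$ of Lemma A.3.

**The graph.** Let $G$ be the bipartite graph whose edges are the bids of rank at most $D$. Label each edge by its cell in the $(D,L)$-grid. The *ball* $B_r(z)$ consists of $z$ and all labeled edges with an endpoint at distance less than $r$ from $z$, including the names of their vertices. Vertices at distance less than $r$ are *interior*.

**The radius.** Define
$$Y^r_{ij}=\mathbb E[y_{ij}\mid B_r(i)],\qquad Z^r_{ij}=\mathbb E[y_{ij}\mid B_r(j)].$$
Both vanish unless $ij$ is an edge. On that event, each of $B_1(i),B_2(j),B_3(i),\dots$ determines its predecessors. Hence $Y^1_{ij},Z^2_{ij},Y^3_{ij},\dots$ is a martingale. Its increments are orthogonal, and $\sum_{ij}\mathbb Ey_{ij}^2\le m$. Some odd $r<2T$ therefore satisfies
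$$\sum_{ij}\mathbb E\big(Y^r_{ij}-Z^{r+1}_{ij}\big)^2\le m/T .$$
Fix this $r$, and write $Y=Y^r$ and $W_i=\mathbb E[w_i\mid B_r(i)]$. There are $mD$ edges in expectation, and $\sum_iZ^{r+1}_{ij}\le1$. Cauchy–Schwarz and Markov's inequality give
$$\mathbb E\,\#\Big\{j:\sum_iY_{ij}>1+\delta\Big\}\le\frac m\delta\sqrt{D/T}.$$
Item degrees have second moment at most $D^2+D$. By Cauchy–Schwarz again, we can choose $T$ so that at most $\delta n$ bidders, in expectation, are adjacent to such items.

**Detecting cycles.** The *unfolding* at $i$ is the labeled tree of non-backtracking walks from $i$ of length at most $r+1$. Call $i$ *regular* if it has at most $\Lambda$ edges and their labels are distinct and $\delta$-narrow.

At any bid profile, the ball $B_r(i)$ of a regular bidder is a tree, isomorphic to the first $r$ levels of her unfolding. Indeed, suppose two different non-backtracking walks of length at most $r$ ended at the same vertex. Then either they share their last edge, or one extends along the last edge of the other. In both cases a label repeats.

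A table rule can compute the unfolding. In round $k$, each edge stores the depth-$k$ trees of non-backtracking walks leaving its two endpoints, or an overflow symbol if such a tree has more than $\Lambda$ edges. Capped row and column counts suffice for the update. By equivariance, the unfolding of a regular bidder determines $W_i$, and together with the label of $ij$ it determines $Y_{ij}$.

Under truthful bidding, $B_{r+1}(i)$ has expected size $O_D(1)$. By counting paths, it contains a cycle with probability $O_D(1/n)$. Given the graph, the labels are independent and uniform. We can thus choose $\Lambda$, then $L$, then a lower bound on $D'$, so that each bidder is regular with probability at least $1-\delta$.

**The mechanism.** Call item $j$ *overloaded* if $\sum_{i\text{ regular}}Y_{ij}>1+\delta$. Accept a bidder if she is regular and has no overloaded neighbor. An accepted bidder gets
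$$\text{allocation }\ \frac{Y_i}{1+\delta}\qquad\text{and payment }\ \frac{\langle Y_i,\underline b_i\rangle-W_i}{1+\delta}.$$
The others receive and pay nothing. This mechanism $M'$ is feasible and IR at every bid profile. It is a table mechanism of constant complexity, because an item adjacent to a regular bidder has degree at most $\Lambda$.

A truthful bidder is rejected with probability at most $2\delta$, and $W_i+\sum_jY_{ij}\le K$. Rejection, scaling and rounding each cost $O(\delta K)=O(\gamma)$ per bidder. With (7), this gives
$$\Pi(M')\ge \mathrm{Rev}(M)-O(\gamma n),\qquad \sum_i\mathbb E\,u^{M'}_i\ge\sum_i\mathbb E\,w_i-O(\gamma n). \tag{11}$$

#### Step 7: Planting a neighborhood

Fix a bidder $i$. The *branch* at an item $j$ is the ball $B_{r-1}(j)$ in $G-i$. It does not depend on the report of $i$. The ball $B_r(i)$ consists of the edges at $i$ and the branches at her neighbors. It is a tree exactly when these branches are vertex-disjoint trees.

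Let $J$ be either $(D,D']$ or $(D,n]$. A *pattern* is an event that prescribes:

- the set $S$ of neighbors of $i$ and the labels of these edges;
- the branch at every item of a set $S^+\supseteq S$, these branches being disjoint trees with at most $2\Lambda$ vertices in total;
- that $q_{ij}\in J$ for $j\in S^+\setminus S$.

**Lemma A.4.** *Let the pattern $\mathcal A^+$ arise from a pattern $\mathcal A$ by adding one item to $S^+\setminus S$, with branch $\mathcal T$. Let $|\varphi|\le K$ be invariant under all relabelings that fix $i$ and the vertices of the branches of $\mathcal A$. If $D'$ is large enough in terms of $\eta$ and $D$, then*
$$\big|\mathbb E[\varphi\mid\mathcal A^+]-\mathbb E[\varphi\mid\mathcal A]\big|\le O_D\big((D'-D)^{-1/2}\big).$$

*Proof.* Condition on $\mathcal A$ throughout. Let $\nu$ count the items $j$ with $q_{ij}\in J$ whose branch is a copy of $\mathcal T$ disjoint from the branches of $\mathcal A$. Each such occurrence is an image of $\mathcal A^+$ under a relabeling that fixes $\mathcal A$ and $\varphi$. Hence $\mathbb E[\varphi\nu]=\mathbb E[\varphi\mid\mathcal A^+]\,\mathbb E\nu$. The difference to be bounded is therefore at most $K\sqrt{\mathrm{Var}\,\nu}/\mathbb E\nu$.

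For $j\notin S^+$, the events $q_{ij}\in J$ are independent of each other and of $G-i$. Each has probability $\theta=|J|/(n-D)$. In $G-i$, the conditioning fixes only the pairs incident to interior vertices of the prescribed branches.

Suppose $\mathcal T$ has $e$ edges, $f$ non-root items, $a$ interior bidders and $a'$ interior items. A given disjoint copy of $\mathcal T$ rooted at $j$ is the branch at $j$ with probability
$$(Ln)^{-e}(1-D/n)^{am+a'n+O_D(1)}.$$
For $j$ outside the prescribed branches, there are $(1+O_D(1/n))\,n^{e-f}m^f/|\mathrm{Aut}\,\mathcal T|$ such copies. So the branch at $j$ qualifies with probability $(1+O_D(1/n))\beta$, where
$$\beta=\frac{\alpha^fL^{-e}\exp(-D(a\alpha+a'))}{|\mathrm{Aut}\,\mathcal T|},\qquad 1/\beta=O_D(1).$$

By the same count, two given items have disjoint qualifying branches with probability $(1+O_D(1/n))\beta^2$. Intersecting qualifying branches require a path of length at most $2r$ between the two items that avoids the prescribed branches. This has probability $O_D(1/n)$. Thus $\mathbb E\nu=(1+O_D(1/n))\,m\theta\beta$, and
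$$\frac{\mathrm{Var}\,\nu}{(\mathbb E\nu)^2}\le\frac1{\mathbb E\nu}+O_D(1/n)=O_D\Big(\frac1{D'-D}\Big).\qquad∎$$

Choose $D'$ so large that $2\Lambda$ applications of Lemma A.4 cost at most $\gamma$ in total, and that $\min(1,\alpha_0)D'>4\Lambda$. This completes the definition of $\Psi$.

#### Step 8: Bounding every misreport

Suppose $i$ is regular at the true profile $v$, with ball $A$ and neighbor set $S$. Let $b_i$ be any report at which she is regular, with ball $A'$ and neighbor set $S'$. Put $a_j=v_{ij}-\underline b_{ij}$ for $j\in S'$. We claim that
$$W_i(A')+\sum_{j\in S'}a_jY_{ij}(A')\le\mathbb E[V_i\mid B_r(i)=A]+3\gamma. \tag{12}$$

The branches at items of $S\cap S'$ agree in $A$ and $A'$. Branches at items of $S'\setminus S$ may overlap $A$. Move each of them, together with its root, its edge label and its number $a_j$, to fresh vertices. By equivariance, the left side of (12) is unchanged. All branches indexed by $S\cup S'$ are now disjoint.

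We couple two random profiles $\tilde v$ and $\tilde b$. They agree outside row $i$, where they are drawn from the prior conditioned on all these branches. In row $i$, ranks are drawn independently and uniformly from the following sets.

| Item $j$ | Rank of $\tilde v_{ij}$ | Rank of $\tilde b_{ij}$ |
|---|---|---|
| $S\cap S'$ | its cell in $A$ | its cell in $A'$ |
| $S\setminus S'$ | its cell in $A$ | $(D,n]$ |
| $S'\setminus S$ | $(D,D']$ | its cell in $A'$ |
| all others | $(D,n]$ | the same rank as $\tilde v_{ij}$ |

For $j\notin S'$ we have $\tilde b_{ij}\le\tilde v_{ij}$, so (9) applies.

For $j\in S'$ we have $\tilde v_{ij}-\tilde b_{ij}\ge a_j-2\delta$. On $S\cap S'$, this holds because both cells are narrow. On $S'\setminus S$, the reported cell is narrow, the true value used in $a_j$ is below $t(D)$, and $\tilde v_{ij}\ge t(D')\ge t(D)-\delta$ by (10).

Let $\Phi=w_i+\sum_{j\in S'}a_jy_{ij}$, with the $a_j$ held fixed. Then $|\Phi|\le K$, and (9) gives
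$$\Phi(\tilde b)\le V_i(\tilde v)+2\delta K=V_i(\tilde v)+2\gamma .$$

The law of $\tilde b$ is the prior conditioned on the pattern $\{B_r(i)=A'\}$ extended by the items of $S\setminus S'$, with $J=(D,n]$. The law of $\tilde v$ is the prior conditioned on $\{B_r(i)=A\}$ extended by the items of $S'\setminus S$, with $J=(D,D']$. Take expectations, and remove the at most $2\Lambda$ added items one at a time by Lemma A.4. The lemma applies because $V_i$ is invariant under relabelings that fix $i$, and $\Phi$ under those that also fix each item of $S'$. This proves (12).

An accepted report yields the left side of (12) divided by $1+\delta$. A rejected report yields zero. If $i$ is not regular at $v$, which has probability at most $\delta$, no report yields more than $K$. Therefore
$$\mathbb E\,U^{M'}_i\le\mathbb E\,V_i+4\gamma .$$
With (8) and (11), this gives $\mathrm{Reg}(M')\le \mathrm{Reg}(M)+O(\gamma n)$. Lemma A.2 finishes this case. Taking $\eta$ to be a sufficiently small multiple of $\varepsilon$ proves the theorem. ∎

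### A.3 Proof of Corollary 3.2

Let $\theta=\varepsilon/n$ and $v'=(1-\theta)v+\theta\xi$, where $\xi$ has i.i.d. uniform entries in $[0,1]$. The entries of $v'$ have an atomless law $F'$ and lie within $\theta$ of those of $v$.

Given a bid profile $b'$, draw each $b_{ij}$ independently from the law of $v_{ij}$ given $v'_{ij}=b'_{ij}$. Use a version supported within $\theta$ of $b'_{ij}$ for every $b'_{ij}$. Average $M(b)$ and lower each bidder's payment by $\theta m$. The result is a mechanism for $F'$ with revenue $\mathrm{Rev}(M)-\varepsilon m$ and regret at most $\mathrm{Reg}(M)+2\varepsilon m$.

Apply Theorem 3.1 to it. Run the resulting network on $(1-\theta)b+\theta\xi$, and again lower each payment by $\theta m$. For each $\xi$ this is feasible and IR. Each bidder's regret exceeds that of her perturbed type by at most $2\theta m$. Average over $\xi$ and rescale $\varepsilon$. ∎

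### A.4 Proof of Theorem 3.3

Pass to $F'$ as in Appendix A.3. Its quantiles are computable in polynomial time, and they determine $d$, $D$ and the grids. The mechanism of Step 2 does not depend on $M$. In Steps 3, 5 and 6, the construction depends on $M$ only through the radius $r$ and a table of constantly many bounded numbers, namely $(X,W')$ or $(Y,W)$.

Round these numbers down to multiples of a small constant. In Step 3, impose the cap $W'\le X(\underline b-\tau)$ again afterwards. Rounding preserves feasibility and IR, and it does not increase the loads in Step 6. The mesh can be chosen so that each accepted report's utility and contribution to profit change by at most $\gamma\le\eta/d_*$. All the estimates therefore persist.

Enumerate the constantly many radii and rounded tables, and discard the infeasible ones. This is a check of constantly many configurations in Steps 3 and 5. Step 6 is feasible by design.

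For each candidate and each $v$, the best utility $U_i(v)$ is computable in polynomial time. In Step 3 one optimizes column by column. In Step 5 there are constantly many distinct reports. In Step 6 an accepted report has at most $\Lambda$ edges, which leaves at most $(mDL+1)^\Lambda$ possibilities.

By Hoeffding's inequality, polynomially many samples estimate every candidate's profit and regret to within $\eta m$, with probability at least $2/3$. Among the candidates with estimated regret at most $\rho+O(\eta m)$, choose one of largest estimated profit. Apply Lemma A.2, except in Step 5, where profit equals revenue. Then apply Lemma A.1. ∎

### A.5 Proof of Theorem 3.4

We use two standard facts. First, for some $h>0$ there are 3-regular graphs on arbitrarily many vertices $N$ in which every set $X$ of at most $N/2$ vertices has at least $h|X|$ outgoing edges [21]. Second, for large $l$ and $1\le k\le l/4$, a subgroup of the alternating group $A_l$ of index less than $\binom lk$ contains all even permutations that fix some set of fewer than $k$ points pointwise [22, Theorem 5.2A].

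#### Step 1: The prior

Fix such a graph $H=(V,E)$. A *gadget* has bidders $(x,a)$, where $x\in V$ and $a$ assigns a bit to each of the three edges at $x$. Its items are the triples $(e,\beta,\iota)\in E\times\mathbb F_2\times\{1,2\}$.

Given *charges* $\kappa\in\mathbb F_2^V$, a bidder $(x,a)$ with $\sum_ea_e=\kappa_x$ has value $\theta_e$ for the items $(e,a_e,\iota)$ with $e\ni x$. All other values are zero. The *parity* of the gadget is $\sum_x\kappa_x$.

Take $s$ disjoint gadgets, with all numbers $\theta_e$ distinct across edges and gadgets and lying in $(0,2^{-Q}]$. Add one bidder, numbered $0$. Then $n=8sN+1$ and $m=6sN$.

Put $Z=2^Q-1$, and draw $\ell\in\{0,\dots,Q-1\}$ with probability $2^\ell/Z$. Choose charges whose $s$ parities spell $\ell$ in binary. Bidder $0$ values every item at $2^{-\ell}$. Finally, relabel bidders and items uniformly at random.

A vector $f\in\mathbb F_2^E$ acts on a gadget by adding $f_e$ to every bit that belongs to $e$. It permutes both bidders and items evenly. It changes $\kappa$ to $\kappa+\partial f$, where $(\partial f)_x=\sum_{e\ni x}f_e$, and so it preserves the parity.

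#### Step 2: The truthful auction

The parity can be read from a relabeled gadget in polynomial time. The four columns containing $\theta_e$ form two identical pairs. Name the pairs $0$ and $1$ arbitrarily, which amounts to applying some $f$. Then read each charge from a nonzero row of its vertex.

For each bidder $i$, if all other bids are at most $2^{-Q}$, decode $\ell$ from them, taking $\ell=0$ if decoding fails. Offer her all items at price $m2^{-\ell}$, and let her buy when indifferent. Her offer does not depend on her bid, so the auction is DSIC and IR. A buyer has some bid above $2^{-Q}$, so nobody else receives an offer. The revenue is $Qm/Z=R$.

#### Step 3: Small equivariant circuits cannot read the parity

Add gates computing $\sum_jg_{ij}$ and $\sum_jp_{ij}$ for each $i$. Put $k=\lfloor hN/8\rfloor$. For small $c$ and large $N$, there are fewer than $2^k\le\binom mk$ gates.

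Fix one gadget. Fix the charges of the other gadgets, and let bidder $0$ bid the same amount on all items. Write $z(\kappa)$ for the value of gate $z$ when the chosen gadget has charges $\kappa$. Equivariance gives $(fz)(\kappa+\partial f)=z(\kappa)$.

Apply the subgroup fact to the stabilizers of $z$ in $A_n$ and $A_m$. Let $E_z$ be the set of edges of the chosen gadget named by the resulting bidders and items. Then $|E_z|<4k\le hN/2$, and every $f$ vanishing on $E_z$ fixes $z$.

For an input gate, take for $E_z$ the edges named by its own bidder and item. For the two sum gates of bidder $0$, take $E_z=\emptyset$. Since $\mathbb F_2^E$ is abelian, we may choose $E_z$ constant on its orbits. By expansion, $H-E_z$ has a component $C_z$ with more than $N/2$ vertices.

We show by induction on the circuit that
$$z(\kappa+\mathbf 1_x)=z(\kappa)\qquad\text{for all }\kappa\text{ and all }x\in C_z .$$
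An input gate depends at most on the charge of its bidder's vertex. That vertex is isolated in $H-E_z$, so the claim holds.

For any other gate $z$, the vectors vanishing on $E_z$ permute its predecessors and preserve wire labels. Consider one orbit of predecessors. Its gates $z'$ share the same component $C_{z'}$, which meets $C_z$ in some vertex $x'$. Let $f$ be the indicator of a path from $x$ to $x'$ in $C_z$. Then $\partial f=\mathbf 1_x+\mathbf 1_{x'}$, and
$$(fz')(\kappa+\mathbf 1_x)=z'(\kappa+\mathbf 1_{x'})=z'(\kappa).$$
Since $f$ permutes the orbit, $z$ receives the same multiset of labeled values under both charges. This completes the induction.

Apply the claim to the sum gates of bidder $0$, one gadget at a time. When she bids $2^{-\ell}$ on every item, her total allocation $X_\ell\le m$ and her payment $P_\ell$ do not depend on the charges. By equivariance, they do not depend on the relabeling either.

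#### Step 4: The revenue bound

Let $u_\ell=2^{-\ell}X_\ell-P_\ell\ge0$, and let $r_\ell$ be her regret in state $\ell$. Type $\ell-1$ can imitate type $\ell$, so
$$P_\ell\le u_{\ell-1}-2u_\ell+r_{\ell-1}.$$
Multiply by $2^\ell$ and sum over $\ell\ge1$. The sum telescopes:
$$\sum_{\ell=0}^{Q-1}2^\ell P_\ell\le P_0+2u_0-2^Qu_{Q-1}+2\sum_{\ell=0}^{Q-2}2^\ell r_\ell .$$
Type $Q-1$ can imitate type $0$, so $P_0+2u_0=2X_0-P_0\le2m+u_{Q-1}+r_{Q-1}$. Her expected payment is therefore at most $2m/Z+2\,\mathrm{Reg}(M)$.

By IR and feasibility, the other bidders pay at most $m2^{-Q}\le m/Z$ in total. Hence
$$\mathrm{Rev}(M)\le3m/Z+2\,\mathrm{Reg}(M)=3R/Q+2\,\mathrm{Reg}(M).\qquad∎$$
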